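# Logarithmic Asymptotics of Bidirectional Inference Counts on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann machine on a graph $G$ gives every vertex a threshold update rule, and the two ends of an edge use the same weight. Let $\mathcal B(G)$ count the tuples of rules that arise without ties. For bipartite $G$ these are the pairs of inference maps of a restricted Boltzmann machine, which Ferudun counted on forests and cycles. We determine $\log_2\mathcal B(G)$ to within $O(n\log\Delta)$ for every connected simple graph with $n\ge3$ vertices, degrees $d_u$ and maximum degree $\Delta$. The main term is the maximum of $\sum_u(d_uk_u-\log_2k_u!)$ over the vectors $k$ for which $(d_u-k_u)_u$ is a break divisor. It can be computed greedily in polynomial time, and the order of the error is best possible for this main term. For all $d$-regular graphs we give a closed formula with error $O(n)$. If the edge expansion is at least $\beta d$, that error is $O(d+ne^{-cd})$, with constants depending on $\beta$. The lower bounds use Xie's recent theorem on spans of random sign vectors.

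## 1 The count and earlier estimates

Let $G=(V,E)$ be a finite labeled simple graph with $n$ vertices, degrees $d_u$ and maximum degree $\Delta$. A Boltzmann machine on $G$ has $N=n+|E|$ real parameters: a bias $b_u$ for each vertex and a weight $w_{uv}=w_{vu}$ for each edge. Given binary states $z_v$ of its neighbors, the most probable state of $u$ is

$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{v\sim u}w_{uv}z_v>0\Big\}.\tag{1}$$

Parameters that make one of these affine forms vanish on a binary input are excluded. Following Ferudun [9], we write $\mathcal B(G)$ for the number of tuples $(f_u)_{u\in V}$ that occur. It is multiplicative over components. On a bipartite graph it counts the pairs of inference maps of a restricted Boltzmann machine (RBM). In general it counts the update maps of Hopfield networks with connectivity $G$, and its logarithm is their capacity in the sense of [4].

Throughout, $\log$ has base 2, and $c,C$ are positive constants that may change between occurrences. They are absolute unless stated otherwise.

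The count for a single gate is now understood. Let $T(d)$ be the number of threshold functions of $d$ inputs. Zuev [19] proved $\log T(d)\sim d^2$ by counting subspaces spanned by cube vertices, using work of Odlyzko [13]. Kahn, Komlós and Szemerédi [11] reduced the error to $O(d)$, and Xie [17] recently proved

$$\log T(d)=d^2-\log d!+1+o(1).\tag{2}$$

The number of one-way RBM inference maps is a product of factors $T(d)$, so (2) estimates it on every graph; see [6, 9].

Shared weights destroy this factorization. Abu-Mostafa and St. Jacques [1] showed that the complete graph has capacity of order $n^3$. Ferudun [9] found $\mathcal B(G)$ exactly on forests and cycles, and left open graphs that have both cycles and higher degrees. His forest argument rescales the local affine forms until their weights agree, which is generally impossible around a cycle. The other natural tool, Schläfli's bound for $\sum_u2^{d_u}$ hyperplanes in $\mathbb R^N$, can have the wrong leading term when the degrees vary.

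We estimate $\log\mathcal B(G)$ on every connected graph with $n\ge3$ to within $O(\log\Delta)$ bits per vertex (Theorem 7). To first order, an edge $uv$ with a high-degree endpoint carries $\max(d_u,d_v)$ bits, whereas two unshared weights would carry $d_u+d_v$ (Corollary 8). On regular graphs the error falls to $O(1)$ bits per vertex (Theorem 9). On sufficiently large regular expanders it is exponentially small in the degree (Theorem 10).

The lower bounds count subspaces, as Zuev's does. The new step is to arrange the graph so that almost every vertex can be treated as an isolated gate. Each vertex reserves at most one spare edge, and a spanning tree accounts for the freedom to rescale. Entropy counts and random deletions also appear in Anthony's work on polynomial threshold functions [3]. Our random marking is similar in spirit to the pinning method for sparse matrices [5].

## 2 Loads and the upper bound

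In Sections 2–4, $G$ is connected and $n\ge3$.

The space $\mathbb Q^{V\sqcup E}$ has one coordinate for each parameter. Let $Q_u$ be the set of its $2^{d_u}$ vectors that equal $1$ at $u$, equal $0$ or $1$ on each edge at $u$, and vanish elsewhere. We call these vectors *normals*. They span a coordinate subspace $\Lambda_u$ of dimension $d_u+1$. For $S\subseteq V$ put

$$\Lambda_S=\sum_{u\in S}\Lambda_u,\qquad r(S)=\dim\Lambda_S=|S|+\#\{\text{edges meeting }S\}.$$

The tuples (1) correspond to the chambers of the real arrangement with normals $Q=\bigcup_uQ_u$. Order $Q$ linearly. Call $I\subseteq Q$ an *NBC set* (a set with no broken circuit) if no $q\in Q$ lies in the span of the members of $I$ larger than $q$. Such sets are linearly independent. By the theorems of Whitney and Zaslavsky [15, 18], the number of NBC sets is $\mathcal B(G)$, whatever the order.

Write $k(S)=\sum_{u\in S}k_u$. A vector $k\in\mathbb Z_{\ge0}^V$ is *feasible* if

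$$k(S)\le r(S)-1\qquad\text{for every nonempty }S\subseteq V.\tag{3}$$

The subtracted unit reflects the fact that the rules in $S$ cannot detect a common positive scaling of their parameters. Define

$$\phi_u(j)=d_uj-\log j!,\qquad\phi(k)=\sum_u\phi_u(k_u),\qquad\Phi(G)=\max_{k\text{ feasible}}\phi(k).\tag{4}$$

Feasibility forces $k_u\le d_u$. On that range $\phi_u$ is increasing and concave, with values in $[0,d_u^2]$.

Fix a root $\rho$. An *ownership* assigns every edge to one of its ends, and we direct the edge away from its owner. The ownership is *rooted* if every vertex is reachable from $\rho$. The *load* of $u$ is the number of edges it owns, plus one if $u\ne\rho$.

**Lemma 1.** *The maximal feasible vectors are exactly the load vectors of rooted ownerships. They satisfy $1\le k_u\le d_u$ and $k(V)=N-1$.*

*Proof.* Let $k$ be maximal, and call $S$ tight if equality holds in (3). Every vertex lies in a tight set. Two intersecting tight sets have a tight union because $r$ is submodular. So do two disjoint tight sets joined by an edge, because then $r(S\cup S')\le r(S)+r(S')-1$. By connectedness $V$ is tight, so $k(V)=N-1$. Applying (3) to $V\setminus\{u\}$ gives $k_u\ge1$.

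Put $o_u=k_u-\mathbf 1\{u\ne\rho\}$. Then $o(V)=|E|$. For nonempty $S$, the sum $o(S)$ is at most the number of edges meeting $S$, and it is strictly smaller if $\rho\notin S$. Hall's theorem gives an ownership in which $u$ owns $o_u$ edges. The strict inequality shows that some edge enters every nonempty set avoiding $\rho$, so this ownership is rooted.

Conversely, the loads of a rooted ownership satisfy (3), since either $\rho\in S$ or an edge enters $S$. They sum to $N-1$, so they are maximal. $\square$

The vectors $(d_u-k_u)_u$ with $k$ maximal are known as the *break divisors* of $G$. There are as many of them as spanning trees [2].

The value $\Phi(G)$ is easy to compute. The feasible vectors are the integer points of a polymatroid, the Dilworth truncation of $r-1$ [7]. Hence the greedy algorithm finds a maximizer [8]: start from zero and repeatedly make the feasible increment with the largest $2^{d_u}/(k_u+1)$. Feasibility can be tested by bipartite matching, since (3) says that $k+\mathbf 1_u$ satisfies Hall's condition for every $u$. The algorithm therefore runs in polynomial time.

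**Lemma 2.** $\log\mathcal B(G)\le\Phi(G)+n\log(2\Delta+2)$.

*Proof.* From an NBC set $I$, delete the least element of each $Q_u$ if it is present. Let $k_u$ count the remaining members in $Q_u$. If $k(S)\ge r(S)$ for a nonempty $S$, these members span $\Lambda_S$. They then span the least element of $\bigcup_{u\in S}Q_u$, although all are larger than it. This is impossible, so $k$ is feasible.

There are at most $2^n$ choices for the deleted elements and $(\Delta+1)^n$ choices for $k$. The remaining members can be chosen in at most $\prod_u\binom{2^{d_u}}{k_u}\le2^{\phi(k)}$ ways. $\square$

## 3 Chains of spans and obstructed vertices

Order the vertices, and choose at each $u$ a possibly empty *list* of normals from $Q_u$. Let $L_u$ be its span, and put $F_u=\sum_{v<u}L_v$. Call $u$ *obstructed* if $F_u\cap\Lambda_u\ne0$. We write $L=(L_u)_{u\in V}$, and $\operatorname{Ent}$ denotes Shannon entropy in bits.

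**Lemma 3.** *For a fixed vertex order and any random choice of lists,*

$$\log\mathcal B(G)\ge\operatorname{Ent}(L)-(\Delta+1)^2\,\mathbb E\,\#\{\text{obstructed vertices}\}.$$

*Proof.* We first show that there are at most $\mathcal B(G)$ possible chains $(F_u+L_u)_u$. Order $Q$ so that later vertices have smaller normals. Given a chain, scan $Q_u\cap(F_u+L_u)$ in increasing order and greedily select a basis $I_u$ of $(F_u+L_u)/F_u$. The set $I=\bigcup_uI_u$ determines the chain.

Suppose that $q\in Q_u$ is spanned by larger members of $I$. Modulo $F_u$, it is then a combination of members of $I_u$ larger than $q$. By the greedy choice, it is also a combination of members of $I_u$ not larger than $q$. Independence gives $q\in F_u$. But $q$ equals $1$ at the coordinate $u$, where all of $F_u$ vanishes. Thus $I$ is an NBC set, and the chain has entropy at most $\log\mathcal B(G)$.

The chain determines which vertices are obstructed. At every other vertex it determines $L_u=(F_u+L_u)\cap\Lambda_u$. At an obstructed vertex there are at most $(2^{d_u}+1)^{d_u+1}\le2^{(\Delta+1)^2}$ possibilities for $L_u$. This bounds the entropy of $L$ given the chain. $\square$

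A *sample of size $k$* at $u$ is a list of $k$ independent uniform elements of $Q_u$. It is *clean* if it is linearly independent and spans no further element of $Q_u$. The linear isomorphism $(t,z)\mapsto(t,2z-t\mathbf 1)$ carries $Q_u\cup-Q_u$ onto $\{\pm1\}^{d_u+1}$, so results on random sign vectors apply to samples. We use the following two.

- For $1\le k\le m-1$, with probability $1-O(m^{-99})$, a list of $k$ independent uniform vectors from $\{\pm1\}^m$ is linearly independent and spans no sign vectors except its members and their negatives [17, Theorem 3].
- For $k\le m-C$, the failure probability is $O(e^{-cm})$ [11, Corollary 4].

Each span of a clean sample occurs with probability exactly $k!\,2^{-d_uk}$. Hence a sample that is clean with probability $1-\varepsilon$ satisfies

$$\operatorname{Ent}(L_u)\ge(1-\varepsilon)\phi_u(k)\ge\phi_u(k)-\varepsilon d_u^2.\tag{5}$$

In particular, $\operatorname{Ent}(L_u)\ge\phi_u(k)-C$ whenever $1\le k\le d_u$.

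We also need a nonsingularity estimate that survives an arbitrary linear quotient. Its proof is the swapping argument of [11], as presented in [16, 10]; see [14] for related rank bounds. We include it because uniformity in the quotient is essential.

**Lemma 4.** *Let $P:\mathbb Q^m\to\mathbb Q^k$ be linear and surjective, and let $X_1,\dots,X_k$ be independent and uniform on $\{\pm1\}^m$. Then $PX_1,\dots,PX_k$ are linearly dependent with probability at most $Ce^{-ck}$.*

*Proof.* Let $Y\in\{0,\pm1\}^m$ have independent symmetric coordinates, each zero with probability $63/64$. We claim that every proper subspace $U\subset\mathbb Q^k$ satisfies

$$p(U):=\Pr(PX_1\in U)\le\tfrac{33}{34}\Pr(PY\in U).\tag{6}$$

Choose a nonzero integer vector $a$ orthogonal to $P^{-1}U$ and to no other point of $\{0,\pm1\}^m$. On $\mathbb R/\mathbb Z$ put $S(t)=\sum_j\sin^2(\pi a_jt)$ and $A_s=\{S\le s\}$. Fourier inversion gives

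$$p(U)\le\int\prod_j|\cos\pi a_jt|\,dt\le\int e^{-S/2}=\int_0^\infty|A_{2y}|e^{-y}\,dy,$$

$$\Pr(PY\in U)=\int\prod_j\Big(1-\tfrac1{32}\sin^2\pi a_jt\Big)dt\ge\int e^{-S/16}=\int_0^\infty|A_{16y}|e^{-y}\,dy.$$

Since $\sqrt S$ is subadditive, $A_s+A_s\subseteq A_{4s}$. The sumset inequality on the circle [12] gives $|A_{4s}|\ge\min(1,2|A_s|)$.

Let $y_0=\frac18\max S\ge\frac18$. For $y<y_0$ we have $|A_{8y}|<1$, and so $|A_{16y}|\ge2|A_{2y}|$. For $y\ge y_0/2$ we have $|A_{16y}|=1$. Put $I=\int_0^{y_0}|A_{16y}|e^{-y}dy$ and $J=e^{-y_0}$. Then $p(U)\le I/2+J$ and $\Pr(PY\in U)\ge I+J$, while $I\ge J/16$. This proves (6).

A subspace of codimension $j$ contains $Y$ with probability at most $(63/64)^j$, since on it some $j$ coordinates are determined by the others. Put $\ell=\lceil(1-\varepsilon)k\rceil$ and $\tau=(63/64)^{k-\ell}$. Let $Y_1,\dots,Y_\ell$ be independent copies of $Y$, independent of the $X_i$.

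Suppose $\dim U=i<k$ and $p(U)\ge66\tau$. By (6), the vectors $PY_j$ are linearly independent members of $U$ with probability at least

$$\big(\tfrac{34}{33}p(U)-\tau\big)^\ell\ge\big(\tfrac{67}{66}p(U)\big)^\ell.$$

If also $PX_1,\dots,PX_i$ span $U$, then some $i-\ell$ of them complete the $PY_j$ to a basis, and the other $\ell$ lie in $U$. Cancelling $p(U)^\ell$ gives

$$\Pr(PX_1,\dots,PX_i\text{ span }U)\le\binom k\ell\Big(\frac{66}{67}\Big)^{\ell}\Pr(PY_1,\dots,PY_\ell,PX_1,\dots,PX_{i-\ell}\text{ span }U).$$

The last probabilities sum over $U$ to at most one. So the first dependence occurs at $PX_{i+1}$ with probability at most $66\tau+\binom k\ell(66/67)^\ell$. For a small absolute $\varepsilon$ this is exponentially small in $k$. Now sum over $i<k$. $\square$

The next lemma bounds the number of obstructions in a set of vertices by a matching condition.

**Lemma 5.** *Let $W$ be a set of pairwise nonadjacent vertices, with arbitrary lists. Suppose that each $x\notin W$ has either a fixed list or a sample of size $k_x$, the samples being independent. Suppose also that there are pairwise disjoint sets $\Pi_x$ of coordinates of $\Lambda_x$, containing no coordinate of $\Lambda_W$, such that:*

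1. *$|\Pi_x|\ge k_x$ for every sampled $x$;*
2. *the members of all the fixed lists are linearly independent after restriction to $\bigcup_{x\text{ fixed}}\Pi_x$.*

*Then the expected number of obstructed vertices in $W$ is at most $C\sum_{x\text{ sampled}}e^{-ck_x}$.*

*Proof.* We have $\Lambda_W=\bigoplus_{u\in W}\Lambda_u$. Put $F=\sum_{x\notin W}L_x$. If $u\in W$ is obstructed, take a nonzero vector in $F_u\cap\Lambda_u$ and write it as a sum of vectors from earlier lists. Subtracting the terms that come from $W$ leaves a vector of $F\cap\Lambda_W$ whose last nonzero component is at $u$. These vectors are linearly independent. So at most $\dim(F\cap\Lambda_W)$ vertices of $W$ are obstructed.

Consider the matrix whose rows are all the normals listed outside $W$. We build a nonsingular submatrix with row set $I$ and column set $J$. Start with all the fixed normals and suitable columns from condition 2.

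Take the sampled vertices one at a time. At $x$, shrink $\Pi_x$ to size $k_x$. In $\mathbb Q^{J\cup\Pi_x}$, the restrictions of the rows $I$ span a complement of $\mathbb Q^{\Pi_x}$. Restriction followed by projection along this complement is a surjection $\Lambda_x\to\mathbb Q^{\Pi_x}$, chosen independently of the sample at $x$. By Lemma 4, the images of the sample are linearly independent except with probability $Ce^{-ck_x}$. If they are, add the sample to $I$ and $\Pi_x$ to $J$. Otherwise skip $x$.

No column of $J$ belongs to $\Lambda_W$. Hence

$$\dim(F\cap\Lambda_W)\le\dim F-|I|\le\sum_{x\text{ skipped}}k_x.$$

Take expectations and absorb the factor $k_x$ into the constants. $\square$

## 4 The count on an arbitrary graph

Fix $K=\lceil C_1\log\Delta\rceil$. The absolute constant $C_1$ is chosen so that $Ce^{-cK}\le\Delta^{-13}/4$ for the constants of both Lemma 4 and Lemma 5.

Suppose we are given a vertex order and a spanning tree rooted at $\rho$. Call the edges outside the tree *chords*, and let $t_u$ be the number of children of $u$. A chord is *forward* at its earlier end. If $v$ has forward chords, its *spare edge* is the one whose other end comes last.

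An ownership is *prepared* if each tree edge is owned by the parent and no vertex owns its own spare edge. Let $k$ be its load vector. A vertex $u$ is *heavy* if $k_u\ge K$. It is *light* if $k_u<K$, it is not the root, and it owns no forward chord.

**Proposition 6.** *For every prepared ownership there is a random choice of lists with the following properties.*

*(a) The entropy satisfies*

$$\operatorname{Ent}(L)\ge\sum_{u\text{ heavy}}\phi_u(k_u)+\sum_{u\text{ light}}\max\{0,\ \phi_u(k_u)-CK(t_u+1)\}-Cn.$$

*(b) The expected number of obstructed vertices is at most $n\Delta^{-2}$.*

*(c) The expected number of heavy vertices with $\dim L_u\ne k_u$ is at most $3n\Delta^{-2}$.*

*Proof.* **Lists at light vertices.** Small samples are too often singular, so light vertices receive structured lists. Let $x$ be light, and write $d,k,t$ for $d_x,k_x,t_x$. Let $A_x$ be the set of chords that $x$ owns, with one chord omitted if $k=d$ and there is a chord to omit. Put $a=|A_x|$, and let $f=d-1-t-a$ be the number of other chords at $x$. Either $f\ge1$ or $a=f=0$.

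An *admissible list* at $x$ has two groups.

- The first group consists of $a+1$ normals that vanish on all tree edges and are linearly independent on the coordinates $\{x\}\cup A_x$.
- The second group has one normal for each child. It equals $1$ on the edge to that child and on the edge to the parent of $x$. It vanishes on the other tree edges and on $A_x$, and is arbitrary on the remaining $f$ chords.

A $j$-dimensional subspace contains at most $2^{j-1}$ points of $\{1\}\times\{0,1\}^a$. So $a+1$ random normals vanishing on the tree edges meet the first condition with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. When $a+f$ is large, they are also clean in their $(a+f)$-dimensional cube with probability at least $7/8$. The first group therefore has at least $c\,2^{(a+f)(a+1)}/(a+1)!$ possible spans. For bounded $a+f$ this holds because at least one span exists.

The span of the whole list determines the span of the first group, which is its subspace vanishing on the tree edges. It also determines the second group, because an element of the span is determined by its values on $x$, on $A_x$ and on the child edges. Put $k'=a+t+1$. The logarithm of the number of spans of admissible lists is thus at least

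$$dk'-(t+1)(a+1)-tk'-\log(a+1)!-C\ \ge\ \phi_x(k)-CK(t+1).\tag{7}$$

Here we used that $k'=k$, unless $k'=k-1$ and $d=k<K$.

**The random construction.** Repeatedly cut off the remaining subtree of a deepest vertex whose remaining subtree has at least $\Delta^2$ vertices. With the final remainder, this partitions the tree into connected *pieces* of at most $\Delta^3$ vertices. At most $n\Delta^{-2}$ pieces miss the root. The *top* of a piece is its vertex nearest the root.

Mark each vertex independently with probability $\Delta^{-4}$. A vertex is *silent* if at least one of the following holds:

- it is neither heavy nor light;
- it is a top other than the root;
- some earlier marked vertex lies within distance two of it in $G$.

Silent vertices receive the empty list. The others are *active* and choose their lists independently. An active heavy vertex takes a sample of size $k_u$. An active light vertex takes an admissible list whose span is uniform among the possible spans.

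At most $\Delta^2$ other vertices lie within distance two of a given vertex. So the expected number of silent vertices that are heavy or light is at most $2n\Delta^{-2}$. Since $\phi_u\le\Delta^2$, conditioning on the marks and using (5) and (7) proves (a). Lemma 4 gives (c).

**Reduction of (b) to marked vertices.** The *territory* of $u$ consists of $u$, its neighbors and, if $u\ne\rho$, the piece containing its parent. A territory has at most $2\Delta^3$ vertices, and a vertex lies in at most $2\Delta^4$ territories. We can therefore color $V$ with $4\Delta^7$ colors so that vertices of one color have disjoint territories.

Fix a color and let $W$ be the set of its marked vertices. We claim that

$$\mathbb E\,\#\{u\in W:u\text{ is obstructed}\}\le n\Delta^{-13}/4.\tag{8}$$

A mark affects only later vertices, so whether $u$ is obstructed is independent of whether $u$ is marked. Dividing (8) by $\Delta^{-4}$ and summing over the colors therefore gives (b).

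**Proof of (8).** Condition on the marks and on the light lists. We construct the sets $\Pi_x$ of Lemma 5. Initially each vertex holds its own coordinate and the edges it owns. Thus $x$ holds $k_x$ coordinates, except that the root holds one more. For each $u\in W$, we now take every edge at $u$ away from the active vertices other than $u$.

1. A chord at $u$ owned by a later vertex needs no change, since that vertex is silent.
2. Suppose an earlier active vertex $v$ owns the chord $vu$. Then $v$ is heavy. As the ownership is prepared, the spare edge $vw$ of $v$ has $w>u$, so its owner $w$ is silent. Let $v$ hold $vw$ instead of $vu$. Disjointness of territories shows that $v,w\notin W$ and that $v$ makes at most one such exchange.
3. If $u\ne\rho$, let $x_0,\dots,x_j,u$ be the tree path from the top of the piece containing the parent of $u$. Pass each edge of this path to its child end. The vertices $x_1,\dots,x_j$ keep the same number of coordinates. The top $x_0$ loses one, but it is either silent or the root. By disjointness of territories, each piece is used for at most one $u$, and none of $x_0,\dots,x_j$ lies in $W$.

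For active $x\notin W$, let $\Pi_x$ be the set it now holds. For silent $x$, let $\Pi_x$ be empty. These sets are disjoint, avoid the coordinates of $\Lambda_W$, and satisfy condition 1 of Lemma 5.

It remains to check condition 2 for the active light vertices outside $W$. Their first groups vanish on all tree edges. On the coordinates $\bigcup_x(\{x\}\cup A_x)$ they form a block triangular matrix, because every edge of $A_x$ leads to an earlier vertex. Its diagonal blocks are nonsingular by admissibility.

Now restrict the second groups to the tree edges held by these vertices. This matrix is also block triangular, because no orientation of a tree has a directed cycle. Each $x$ holds $t_x$ of its $t_x+1$ tree edges. Its diagonal block is therefore the matrix $(\,I\mid\mathbf 1\,)$ with one column deleted, which is nonsingular. So the two groups together are linearly independent on $\bigcup_x\Pi_x$.

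Lemma 5 now bounds the left side of (8) by $Cne^{-cK}\le n\Delta^{-13}/4$. $\square$

**Theorem 7.** *Every connected simple graph with $n\ge3$ vertices and maximum degree $\Delta$ satisfies*

$$\log\mathcal B(G)=\Phi(G)+O(n\log\Delta),\tag{9}$$

*with an absolute implied constant.*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, use Lemma 1 to choose a rooted ownership whose loads satisfy $\phi(k)=\Phi(G)$. Choose a spanning tree in which every edge is owned by the parent. We will choose a vertex order and reassign some chords. The ownership remains rooted throughout.

Let $E_0$ be the set of chords owned by vertices of load at most $K$, so that $|E_0|\le Kn$. Allow each edge of $E_0$ to be divided fractionally between its ends. The resulting loads $y_u$ lie in $[1,d_u]$. Choose the division that maximizes

$$\Psi(y)=\sum_uy_u\log\frac{e\,2^{d_u}}{y_u},$$

and put $\lambda_u=2^{d_u}/y_u$. Since $\partial\Psi/\partial y_u=\log\lambda_u$, an edge of $E_0$ whose ends have different values of $\lambda$ belongs entirely to the end with the larger value.

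Order the vertices by increasing $\lambda$, breaking ties as follows. A nonempty subset $S$ of a level set of $\lambda$ spans at most $y(S)$ edges of $E_0$. It therefore contains a vertex $u$ on at most $2y_u$ of these edges. Put that vertex last among $S$ and continue with the rest.

Give each edge of $E_0$ to its later end, and call the new loads $g$. Then $g_u\le3y_u$, and the total load of each level set is unchanged. Consequently

$$\Psi(y)-\Psi(g)=\sum_ug_u\log\frac{g_u}{y_u}\le3\log e\sum_u\max(g_u-y_u,0)\le C|E_0|.$$

By Stirling's formula, $\Psi$ and $\phi$ differ by $O(n\log\Delta)$ on integer load vectors. Since $\Psi(y)\ge\Psi(k)$, we obtain $\phi(g)\ge\Phi(G)-O(n\log\Delta)$.

Next give every spare edge to its later end. This makes at most $n$ transfers. If $v<w$, then $\lambda_v\le\lambda_w$, and so $d_v\le d_w+\log\Delta$. Each transfer therefore lowers $\phi$ by at most $2\log\Delta$.

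The ownership is now prepared. A vertex whose original load exceeded $K$ has lost at most one edge, so it is heavy. Every other vertex owns no forward chord. Hence every vertex except possibly the root is heavy or light. If the root is not heavy, it contributes at most $K\Delta\le Kn$ to $\phi$. Finally, $\sum_u(t_u+1)<2n$. Proposition 6 and Lemma 3 now give the lower bound in (9). $\square$

Two explicit consequences describe the effect of sharing weights.

**Corollary 8.** *Let $G$ be connected with $n\ge3$.*

*(a) With $m_{uv}=\max(d_u,d_v)$,*

$$\log\mathcal B(G)=\sum_{uv\in E}(m_{uv}-\log m_{uv})+O(|E|+n\log\Delta).$$

*(b) Suppose $G$ is bipartite, its $h$ hidden vertices all have degree $D$, and its visible vertices all have degree $d\le D-\log D$. Then*

$$\log\mathcal B(G)=\log T(D)^h+d(n-1)+O(n\log D).$$

*Proof.* (a) The function $\psi(d)=d-\log d$ is nondecreasing on the positive integers. For $j\le d$ we have $1\le d^j/j!\le e^d$. Thus the loads of a rooted ownership satisfy

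$$\phi(k)=\sum_{e\in E}\psi(\text{degree of the owner of }e)+O(|E|).$$

The sum is at most $\sum_{uv}\psi(m_{uv})$. Conversely, give the edges of a spanning tree to the parents and each chord to an end of larger degree. A tree edge loses at most the degree of its child end, so the total loss is at most $2|E|$.

(b) Here $N-1=hD+n-1$. For a maximal feasible $k$,

$$\phi(k)\le d(N-1)+\sum_{u\text{ hidden}}\big((D-d)k_u-\log k_u!\big)\le d(n-1)+h(D^2-\log D!),$$

because each summand is nondecreasing for $k_u\le D$. Conversely, take a visible root, give the edges of a spanning tree to the parents, and give every chord to its hidden end. All hidden loads equal $D$, and the visible loads sum to $n-1$. The bound is then attained to within $n\log d$. Now apply (2) and Theorem 7. $\square$

In (b), $T(D)^h$ is the one-way count. Up to the stated error, the reverse map adds $d$ bits for every vertex, hidden or visible.

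Ferudun [9] showed that the degree lists of the two sides do not determine $\mathcal B(G)$. They do not even determine the leading term of its logarithm. Compare four copies of $K_{d,d}$ and one of $K_{2d,2d}$ with two copies of $K_{d,2d}$ and two of $K_{2d,d}$. The degree lists agree on both sides, but by (a) the logarithms are asymptotic to $12d^3$ and $16d^3$.

## 5 Regular graphs and expanders

For a $d$-regular graph with $d\ge1$, put

$$\kappa=\frac d2+1,\qquad\sigma=\log\frac{e\,2^d}{\kappa}.$$

Then $N=\kappa n$. Since NBC sets are linearly independent,

$$\mathcal B(G)\le\sum_{j\le N}\binom{n2^d}{j}\le2^{N\sigma}.\tag{10}$$

To approach this bound we let the loads $k$ be random and use the identity

$$\operatorname{Ent}(L)=\operatorname{Ent}(k)+\operatorname{Ent}(L\mid k)-\operatorname{Ent}(k\mid L).\tag{11}$$

**Theorem 9.** *Every simple $d$-regular graph with $n$ vertices and $d\ge1$ satisfies*

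$$\log\mathcal B(G)=n\Big(\frac d2+1\Big)\Big(d-\log\Big(\frac d2+1\Big)+\log e\Big)+O(n),$$

*with an absolute implied constant.*

*Proof.* The main term is $N\sigma$, so (10) gives the upper bound. For the lower bound we may assume that $G$ is connected and $d$ is large.

Fix a vertex order and a rooted spanning tree. Give the tree edges to the parents and the spare edges to their later ends. Let $f_u$ count these forced edges at $u$, so that $\sum_uf_u\le4n$. Assign all other edges by independent fair coins. Every outcome is prepared. Given the outcome, choose lists by Proposition 6.

The load $k_u$ has variance at most $d/4$, and its mean is within $f_u/2+1\le\kappa$ of $\kappa$. Hence $\sum_u\mathbb E(k_u-\kappa)^2=O(dn)$. For $1\le j\le d$ we have

$$\ln j!\le j\ln(j/e)+\tfrac12\ln d+1,\qquad j\ln(j/\kappa)\le(j-\kappa)+(j-\kappa)^2/\kappa.$$

Since $k(V)=N-1$ and $\sigma=O(n)$, these give

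$$\mathbb E\,\phi(k)\ge N\sigma-\tfrac n2\log d-O(n).\tag{12}$$

To bound $\operatorname{Ent}(k)$, visit the vertices in an auxiliary order and reveal all the coins at each. Suppose $j_u$ coins at $u$ are unrevealed when it is visited. Then no value of $k_u$ has conditional probability above $(j_u+1)^{-1/2}$. So $\operatorname{Ent}(k)\ge\frac12\sum_u\log(j_u+1)$ for every auxiliary order.

For a uniformly random auxiliary order, $j_u$ is uniform on $\{0,\dots,d-f_u\}$. By Stirling's formula and concavity,

$$\mathbb E\log(j_u+1)\ge\log(d-f_u+1)-\log e\ge(1-f_u/d)\log d-\log e.$$

It follows that

$$\operatorname{Ent}(k)\ge\tfrac n2\log d-O(n).\tag{13}$$

Only two forced edges at $u$ can belong to another vertex: its parent edge and its own spare edge. So $u$ is heavy except with probability $O(e^{-cd})$. Conditioning on the whole ownership and using Proposition 6(a) gives $\operatorname{Ent}(L\mid k)\ge\mathbb E\phi(k)-O(n)$. Part (c) and Fano's inequality give

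$$\operatorname{Ent}(k\mid L)\le\sum_u\big(1+\Pr(\dim L_u\ne k_u)\log d\big)=O(n).$$

By (11)–(13), $\operatorname{Ent}(L)\ge N\sigma-O(n)$. Proposition 6(b) and Lemma 3 finish the proof. $\square$

For a connected $d$-regular graph, convexity of $\log\Gamma$ and Stirling's formula give $\Phi(G)\le N\sigma-\frac n2\log d+O(n)$. Theorem 9 then gives

$$\log\mathcal B(G)-\Phi(G)\ge\tfrac n2\log d-O(n).$$

Thus the order of the error in (9) cannot be improved.

**Theorem 10.** *For every $0<\beta\le1$ there are $c,C>0$ with the following property. Let $G$ be a simple $d$-regular graph with $n$ vertices and $d\ge1$, in which at least $\beta d|S|$ edges leave every set $S$ of at most $n/2$ vertices. Then*

$$0\le N\sigma-\log\mathcal B(G)\le C(d+ne^{-cd}).$$

*Proof.* Constants in this proof may depend on $\beta$, and we may assume that $d$ is large. Let $\gamma>0$ be a small constant, and put

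$$s=\lceil ne^{-\gamma d}\rceil,\qquad M=N-(d+1)s.$$

Fix a vertex order with last vertex $\rho$. Let $\mathcal K$ be the set of integer vectors such that $k_\rho=d$, the other entries sum to $M$, and $|k_u-d/2|\le\beta d/4$ for $u\ne\rho$. Put $Z=\sum_{k\in\mathcal K}2^{\phi(k)}$.

To estimate $Z$, divide $V\setminus\{\rho\}$ into $s$ nearly equal blocks. Their sizes $n_j$ lie between $d$ and $\lceil e^{\gamma d}\rceil$. Choose integers $M_j$ with sum $M$ and $|M_j-\kappa n_j|\le d+2$. Throw $M_j$ balls independently and uniformly into block $j$. For small $\gamma$, Chernoff's inequality shows that with probability at least $1/2$ all the occupation numbers are within $\beta d/4$ of $d/2$. The multinomial theorem and Stirling's formula give

$$\log Z\ge\phi_\rho(d)+\sum_j\log\frac{(n_j2^d)^{M_j}}{2\,M_j!}\ge\phi_\rho(d)+M\sigma-O(ds).$$

Now $\phi_\rho(d)\ge(d+1)\sigma-O(d)$ and $s-1\le ne^{-\gamma d}$. Therefore

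$$\log Z\ge N\sigma-O(d+d^2ne^{-\gamma d}).\tag{14}$$

Draw $k\in\mathcal K$ with probability $2^{\phi(k)}/Z$, so that $\operatorname{Ent}(k)+\mathbb E\phi(k)=\log Z$. Take independent samples of size $k_u$ at all vertices. For $u\ne\rho$ we have $k_u\le3d/4$, so the sample is clean except with probability $O(e^{-cd})$. By (5), (11) and Fano's inequality,

$$\operatorname{Ent}(L)\ge\log Z-O(1+ne^{-cd}).\tag{15}$$

It remains to count obstructions. Color $V$ with $d^2+1$ colors so that vertices of one color are at distance at least three. Split the color classes into nonempty sets $W$ of size at most $s$. At most $e^{\gamma d}+d^2+1$ such sets are needed.

Fix $k$ and one such $W$. The list at $\rho$ affects no obstruction, so we may regard it as empty. By Hall's theorem, Lemma 5 applies if every $S\subseteq V\setminus(W\cup\{\rho\})$ has at least $k(S)$ *available* coordinates, meaning coordinates of $\Lambda_S$ that are not coordinates of $\Lambda_W$.

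If $|S|\le n/2$, expansion gives $r(S)\ge|S|+(1+\beta)d|S|/2$. Each vertex has at most one neighbor in $W$. So at least $(1+\beta)d|S|/2\ge k(S)$ coordinates are available.

If $|S|>n/2$, put $A=V\setminus(S\cup W)$. By expansion, $A$ spans at most $(1-\beta)d|A|/2$ edges. The unavailable coordinates are those of $\Lambda_W$, the vertices of $A$, and the edges inside $A$. So the number available is at least

$$M-|A|\big(1+(1-\beta)d/2\big).$$

The set $(A\cup W)\setminus\{\rho\}$ has at least $|A|$ vertices, each with $k_u\ge1+(1-\beta)d/2$. Hence this quantity is at least $k(S)$.

All samples have size at least $d/4$. Lemma 5 therefore bounds the expected number of obstructed vertices by $(e^{\gamma d}+d^2+1)\,Cne^{-cd/4}$, where this $c$ is the absolute constant of that lemma. Choose $\gamma<c/8$, and combine Lemma 3 with (14) and (15). $\square$

In particular, at fixed $\beta$ and $d$ and for large $n$, the capacity per vertex is $\kappa\sigma-O(e^{-cd})$.

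## 6 A consistency check and limitations

A tree has only one rooted ownership, and its loads are $k_u=d_u$. So $\Phi(G)=\sum_u(d_u^2-\log d_u!)$. On the other hand, Ferudun's sign criterion [9, Theorem 1] gives

$$2^{-|E|}\prod_uT(d_u)\le\mathcal B(G)\le\prod_uT(d_u),$$

since any tuple becomes compatible after one input is complemented on each offending edge. By (2), this agrees with Theorem 7.

Our results estimate logarithms and give no new exact counts. The error in Theorem 7 is $o(1)$ bits per edge when the average degree is much larger than $\log\Delta$. At bounded degree it has the same order as the main term. The constants have not been optimized. The clean-sample estimate for sizes close to $d_u$ is quoted from the preprint [17]. Ties and multistate units are not treated.

We do not know whether $\log\mathcal B(G)$ is within $O(n)$ of $\log\sum_k2^{\phi(k)}$, summed over the maximal feasible vectors, for every connected graph.
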